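\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.15in]{geometry}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{ques}[thm]{Question}
\newtheorem{step}{Step}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\ii}{\mathrm i}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\rank}{rank}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}

\title[A Lower Bound for the Moment Test]{An Exponential Lower Bound for the Moment Test on Cubic Polynomials in Free Semicircular Elements}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Mizuta proposed to test whether a polynomial in $n$ free semicircular elements is semicircular by computing its moments. We show that this test can need exponentially many moments. For every large $n$ we construct a self-adjoint cubic polynomial with complex coefficients which is not semicircular, although its first $2^{cn}$ moments are those of the semicircle law. Here $c>0$ is an absolute constant. We also prove that a self-adjoint polynomial of degree two or three is never semicircular. The test detects this within four moments in degree two and within $2^{O(n^2)}$ moments in degree three.
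\end{abstract}

\maketitle

\tableofcontents

\section{Introduction}

\noindent A real polynomial of degree at least two in independent Gaussian variables is never Gaussian, because its tails are too heavy \cite[Chapter 6]{Jan}. This argument is not available in free probability, where semicircular elements are bounded. Mizuta raised the following question.

\begin{ques}[{\cite[Question 1.2]{Miz}}]\label{q:linear}
Let $s_1,\dots,s_n$ be free standard semicircular elements, and suppose that a polynomial $p(s_1,\dots,s_n)$ is again standard semicircular. Must $p$ be linear?
\end{ques}

He proposed to examine a given $p$ by comparing its moments with those of the semicircle law. We call this the \emph{moment test}. His algorithm computes the $M$-th moment in $O((\deg p)^4m_p^3nM^3)$ operations, where $m_p$ is the number of monomials of $p$. The running time of the whole test therefore depends on the answer to a second question.

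\begin{ques}
How many moments have to be compared before a nonlinear polynomial is rejected?
\end{ques}

Let $p\in\C\langle X_1,\dots,X_n\rangle$ be self-adjoint and non-constant, and normalize $p(s_1,\dots,s_n)$ to have mean $0$ and variance $1$. We write $M(p)$ for the order of its first moment that differs from the corresponding moment of $s_1$, and put $M(p)=\infty$ if there is none. If $p(s_1,\dots,s_n)$ lies in a single Wigner chaos of order at least two, then $M(p)\le4$ for every $n$ \cite{KNPS}. Our main result is that general polynomials behave very differently, already in degree three.

\begin{thm}\label{thm:lower}
There is an absolute constant $C$ such that, for every integer $h\ge1$, some self-adjoint polynomial $p$ of degree three in at most $Ch$ variables satisfies
\[
M(p)=2^{h+1}.
\]
\end{thm}

The next theorem shows that the degree cannot be lowered, and that the growth in degree three is at most singly exponential.

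\begin{thm}\label{thm:upper}
Let $p$ be a self-adjoint polynomial in $n$ variables. If $\deg p=2$, then $M(p)\le4$. If $\deg p=3$, then $M(p)<5\cdot3^{n^2+n}$. In particular, Question \ref{q:linear} has a positive answer for self-adjoint polynomials of degree at most three.
\end{thm}

So, for large $n$, the maximum of $M(p)$ over self-adjoint cubic polynomials in $n$ variables lies between $2^{cn}$ and $2^{O(n^2)}$. A cubic polynomial has only $O(n^3)$ monomials. Hence no improvement of the algorithm of \cite{Miz} can make the comparison of successive moments end after a number of operations polynomial in $n$, $m_p$ and $\deg p$. We do not close the gap between the exponents $n$ and $n^2$, and we give no estimate for the coefficients of our examples.

Section \ref{sec:related} describes earlier work and Section \ref{sec:prelim} collects the tools. We prove Theorem \ref{thm:lower} in Section \ref{sec:construction} and Theorem \ref{thm:upper} in Section \ref{sec:upper}.

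\section{Related Work}\label{sec:related}

\subsection{Moment Criteria for the Semicircle Law}

Kemp, Nourdin, Peccati and Speicher proved that a nonzero self-adjoint Wigner integral of order at least two has positive fourth free cumulant \cite[Corollary 1.7]{KNPS}. Kemp and Miyagawa \cite{KM} extended the fourth moment theorem to sums of two Wigner integrals whose orders have different parity, following the classical result of \cite{BKS}; see also \cite{CL}. On the other hand, Mizuta observed that $\kappa_4(s_1^3-3s_1)=-2$, so the positivity fails for general sums of chaoses.

Theorem \ref{thm:lower} implies that no fixed number of moments characterizes the semicircle law in the sum of the first three Wigner chaoses. We know of no earlier lower bound for $M(p)$ that grows with $n$.

\subsection{Algebraic Power Series}

The Cauchy transform of a self-adjoint polynomial in free semicircular elements is algebraic \cite{SS}. Singly exponential upper bounds for the order of a series defined by a proper polynomial system are known \cite{BCNSW}. The numerical bound in Theorem \ref{thm:upper} is of this standard kind, and the main content of that theorem is the finiteness of $M(p)$.

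For unrestricted polynomial systems, repeated squaring gives series of exponential order at once. The difficulty in Theorem \ref{thm:lower} is self-adjointness. It forces the system to be symmetric, so that each stage of a computation acts back on the previous one, and it also imposes a positivity condition.

We use several familiar ideas. Proposition \ref{prop:R} is a form of the matrix Dyson equation of a linearization \cite[Chapters 9 and 10]{MS}. The networks in Section \ref{sec:networks} are Cholesky factorizations, as in Gaussian graphical models. The recursion in Step \ref{st:newton} is the reciprocal form of Newton's iteration for the sign function, and the one in Step \ref{st:det} is reverse differentiation, as in \cite{BS}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Free Probability}

We refer to \cite{MS} for the following facts. Let $s=(s_1,\dots,s_n)$ be free standard semicircular elements in a tracial $W^*$-probability space $(\mathcal M,\tau)$. For every polynomial $q$ in $s$,
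\begin{equation}\label{eq:SD}
\tau(s_lq)=(\tau\otimes\tau)(\partial_lq),
\end{equation}
where the linear map $\partial_l$ sends a monomial to the sum of $q_1\otimes q_2$ over its factorizations $q_1s_lq_2$.

The $R$-transform of an element $x$ with free cumulants $\kappa_k$ is $R(w)=\sum_{k\ge1}\kappa_kw^{k-1}$. It is characterized by $R(w)=z-1/w$ for $w=\tau((z-x)^{-1})$. By the moment-cumulant formula, $M(p)$ is the least $k\ge3$ such that $\kappa_k(p(s))\ne0$.

\subsection{The $R$-transform of a Cubic Polynomial}

Let
\[
p=a_0+\sum a_iX_i+\sum a_{ij}X_iX_j+\sum a_{ijk}X_iX_jX_k
\]
be self-adjoint. Define Hermitian $n\times n$ matrices by
\[
A=(a_{ij}),\qquad (A_j)_{ik}=a_{ijk},\qquad (B_k)_{ij}=a_{kij}+a_{ijk},
\]
and put $B(y)=\sum y_kB_k$ and $\eta(g)=\sum A_jgA_j$. Evaluated at commuting variables $y$, the polynomial $p(y)$ has real coefficients. We denote its partial derivatives by $\nabla_kp(y)$. The trace $\Tr$ is not normalized.

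\begin{prop}\label{prop:R}
The system
\begin{equation}\label{eq:system}
y_k=w\bigl(\nabla_kp(y)+\Tr(B_kg)\bigr),\qquad
g^{-1}=I-wA-wB(y)-w^2\eta(g)
\end{equation}
has a unique solution in power series in $w$. Its coefficients are real for $y$ and Hermitian for $g$. The $R$-transform of $p(s)$ is
\begin{equation}\label{eq:R}
R(w)=p(y)+w^{-1}\Tr(g-I).
\end{equation}
\end{prop}

\begin{proof}
Solved for $(y,g)$, the system is the fixed point equation of a $w$-adic contraction which preserves real $y$ and Hermitian $g$. This proves the first two assertions.

We work with power series in $z^{-1}$. Put $r=(z-p(s))^{-1}$ and
\[
w=\tau(r),\qquad y_i=\tau(s_ir)/w,\qquad \xi_i=s_i-y_i,\qquad G_{ij}=\tau(\xi_ir\xi_j).
\]
Since $w=z^{-1}+\cdots$, we may regard $y$ and $g=G/w$ as power series in $w$. We have $\tau(\xi_ir)=0$, $\partial_lr=(r\otimes1)(\partial_lp)(1\otimes r)$, and
\[
p(s)=p(y)+\sum\nabla_ip(y)\xi_i+\sum H_{ij}\xi_i\xi_j+\sum a_{ijk}\xi_i\xi_j\xi_k,
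\]
where $H=A+B(y)+\sum y_jA_j$. Applying \eqref{eq:SD} to $q=r$ gives
\[
wy_l=w^2\nabla_lp(y)+w\Tr(B_lG).
\]
Applying it to $q=\xi_kr\xi_m$ gives $\tau(s_j\xi_kr\xi_m)=(GA_jG)_{km}$, and hence
\[
\tau(\xi_j\xi_kr\xi_m)=(GA_jG-y_jG)_{km}.
\]
Applying it to $q=r\xi_m$ then gives
\[
G=wI+wHG+w\sum_jA_j(GA_jG-y_jG)=wI+w\bigl(A+B(y)+\eta(G)\bigr)G.
\]
Thus \eqref{eq:system} holds. Finally, the same formulas give
\[
zw-1=\tau(p(s)r)=wp(y)+\Tr\bigl((A+B(y)+\eta(G))G\bigr)=wp(y)+\Tr(g-I).\qedhere
\]
\end{proof}

\subsection{Networks}\label{sec:networks}

Let $e_1,\dots,e_N$ be the standard basis of $\C^N$. Inner products are linear in the first argument.

\begin{defn}
A \emph{network} is a sequence of vectors $\gamma_1,\dots,\gamma_N$, called \emph{nodes}, which depend on $w\in\R$ and satisfy
\[
\gamma_k=\sum_{j<k}v_{kj}\gamma_j+\sqrt{d_k}\,e_k.
\]
Here $v_{kj}$ and $d_k$ are rational functions without poles on $\R$, and $d_k>0$ on $\R$. A node $\gamma_k=e_k$ is called a \emph{root}.
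\end{defn}

We build networks by appending nodes. The letter $e$ always denotes the new basis vector of the node being appended. Let $t$ be a second real variable, and write $\Delta f=f(w)-f(t)$. A function written without argument is evaluated at $w$.

\begin{prop}\label{prop:network}
Let $g=(\ip{\gamma_j}{\gamma_k})_{j,k}$, and let $r_k$ be the $k$-th row of $I-V$, where $V=(v_{kj})$. Then
\begin{gather}
\det g=\prod_kd_k,\qquad g^{-1}=\sum_kd_k^{-1}r_k^*r_k,\label{eq:inverse}\\
\Tr\bigl(g(w)g(t)^{-1}\bigr)=\sum_k\frac1{d_k(t)}\Bigl(d_k+\Bigl\|\sum_{j<k}\Delta v_{kj}\,\gamma_j\Bigr\|^2\Bigr).\label{eq:cost}
\end{gather}
\end{prop}

\begin{proof}
The identity $(I-V)g(I-V)^*=\operatorname{diag}(d_k)$ gives \eqref{eq:inverse}. For \eqref{eq:cost}, note that $r_k(t)g(w)r_k(t)^*$ is the squared norm of
\[
\gamma_k-\sum_{j<k}v_{kj}(t)\gamma_j=\sqrt{d_k}\,e_k+\sum_{j<k}\Delta v_{kj}\,\gamma_j,
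\]
and that $e_k$ is orthogonal to the earlier nodes.
\end{proof}

We call the $k$-th term of \eqref{eq:cost} the \emph{cost} of $\gamma_k$.

\section{Construction}\label{sec:construction}

\noindent Fix $h\ge1$ and put $M=2^{h+1}$. The constants in $O(1)$ and $O(h)$ are absolute, while $O(w^k)$ denotes a power series divisible by $w^k$. A matrix is called \emph{sparse} if it is constant and Hermitian and has $O(1)$ nonzero entries. Its \emph{support} is the set of indices of its nonzero rows.

Our plan is to choose the matrix function $g$ first, and to find a polynomial that produces it afterwards. The map $\eta$ in \eqref{eq:system} is symmetric with respect to the trace. So a term $\Tr(Sg)K$ in $\eta(g)$ has to come with the term $\Tr(Kg)S$. In Steps \ref{st:newton}--\ref{st:read} we construct a network for which these unwanted terms vanish. In Step \ref{st:cp} we make $\eta$ completely positive by adding terms that are constant along $g(w)$. In Step \ref{st:poly} we remove these constants by means of an extra variable. The outcome is
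\[
\int_0^wR=\mathrm{const}\cdot w^2+\log\det g-\log(1-w^2)+O(w^{M+2}),
\]
where the second logarithm is due to the extra variable. We therefore want $\det g=1-w^2+O(w^M)$, and Newton's iteration achieves this in $h$ rounds.

We write $\equiv$ for equality of functions of $(w,t)$ modulo polynomials in $t$ of degree at most two, whose coefficients may be arbitrary functions of $w$.

\begin{step}[Set up two Newton iterations]\label{st:newton}
The \emph{levels} are the symbol $*$ and the pairs $(\sigma,j)$ with $\sigma\in\{1,2\}$ and $0\le j<h$. The parent of $(\sigma,0)$ is $*$, and the parent of $(\sigma,j+1)$ is $(\sigma,j)$. We denote the parent of $\nu$ by $\pi(\nu)$. Define real functions $f_\nu$ and functions $u_\nu=(1+\ii f_\nu)/(1-\ii f_\nu)$ of modulus one by
\begin{gather*}
f_*=w,\qquad f_{1,0}=\Re u_*=\frac{1-w^2}{1+w^2},\qquad f_{2,0}=\frac{1+\Re u_*}2=\frac1{1+w^2},\\
f_{\sigma,j+1}=\Im u_{\sigma,j}=\frac{2f_{\sigma,j}}{1+f_{\sigma,j}^2}\qquad(0\le j<h).
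\end{gather*}
For $\nu\ne*$ there is thus a constant $\alpha_\nu$ such that $f_\nu-\Re(\alpha_\nu u_{\pi(\nu)})$ is constant. Each round squares $(1-f)/(1+f)$, so
\begin{equation}\label{eq:closed}
f_{\sigma,j}=\frac{1-\rho_\sigma^{2^j}}{1+\rho_\sigma^{2^j}},\qquad \rho_1=w^2,\quad\rho_2=\frac{w^2}{2+w^2}.
\end{equation}

\emph{The functions $u_\nu^l$, where $\nu$ is a level and $l\in\{\pm1,\pm2\}$, are linearly independent modulo polynomials.} To see this, it suffices to check that the functions $u_\nu^{\pm1}$ have nonempty and pairwise disjoint sets of poles in $\C$. The poles of $u_{\sigma,j}^{\pm1}$ are the solutions of $\rho_\sigma^{2^j}=\pm\ii$. For fixed $\sigma$ these sets are nonempty and disjoint. Moreover $|\rho_1|=|\rho_2|=1$ only at $w=\pm\ii$, where $\rho_1=\rho_2=-1$. So the sets for $\sigma=1$ and $\sigma=2$ are disjoint from each other and from the poles $\mp\ii$ of $u_*^{\pm1}$.

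Let $\mathcal U$ be the span of these functions and $1,w,w^2$. At each level, dropping the index, we have $1+u=2/(1-\ii f)$. It follows that
\begin{align}
uf&=-\ii(u-1)-f,\label{eq:uf}\\
\Delta u&=\tfrac\ii2(1+u)(1+u(t))\Delta f=\tfrac\ii2(1+u)^2\Delta f-\tfrac\ii2(1+u)\Delta u\,\Delta f.\label{eq:du}
\end{align}
Since $|\Delta u|^2=2\Re(\bar u\Delta u)$ and $\bar u(1+u)^2$ is real, \eqref{eq:du} also gives
\begin{equation}\label{eq:du2}
|\Delta u|^2=-\Re\bigl(\ii(1+\bar u)\Delta u\bigr)\Delta f.
\end{equation}
\end{step}

\begin{step}[Prescribe the determinant]\label{st:det}
Put $\psi_{\sigma,j}=(1+f_{\sigma,j}^2)/2=f_{\sigma,j}/f_{\sigma,j+1}$, so that $1/\psi_\nu=1+\Re u_\nu$. We start the network with nodes of the form $\sqrt d\,e$. For each $j<h$ we take one with $d=\psi_{1,j}$ and three with $d=1/\psi_{2,j}$. By \eqref{eq:du} and direct expansion, the costs of the two kinds of nodes are
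\begin{align*}
\psi/\psi(t)&=1-\psi\Re\Delta u=1+(\Im u)\Delta f+\Re\bigl(\tfrac\ii2(1+\ii f)\Delta u\bigr)\Delta f,\\
\psi(t)/\psi&=1-(\Im u)\Delta f+\tfrac12(1+\Re u)(\Delta f)^2.
\end{align*}
We move the terms $(\Im u)\Delta f$ down to the level $*$. Define real functions by $\lambda_{\sigma,h}=0$ and
\begin{equation}\label{eq:lambda}
\lambda_{\sigma,j}=\tfrac12\Re\bigl((1+u_{\sigma,j})^2\bigr)\lambda_{\sigma,j+1}+\Im u_{\sigma,j},\qquad
\lambda_*=\lambda_{1,0}-\tfrac32\lambda_{2,0}.
\end{equation}
Suppressing $\sigma$, we obtain from the imaginary part of \eqref{eq:du} that
\[
(\Im u_j)\Delta f_j=\lambda_j\Delta f_j-\lambda_{j+1}\Delta f_{j+1}-\tfrac12\lambda_{j+1}\Re\bigl((1+u_j)\Delta u_j\bigr)\Delta f_j.
\]
We sum over $j$, with weight $1$ for $\sigma=1$ and weight $-3$ for $\sigma=2$. The first two terms on the right telescope to $\lambda_*\Re\Delta u_*$. To this we apply \eqref{eq:du} once more, using that $\Delta f_*=w-t$. We conclude that the total cost is congruent to
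\begin{equation}\label{eq:debt}
\sum_{\nu\ne*}\Bigl(\Re(m_\nu\Delta u_\nu)\Delta f_\nu+m'_\nu(\Delta f_\nu)^2\Bigr)+\Re\Bigl(\frac{-\ii\lambda_*}{1-\ii w}\Delta u_*\Bigr)\Delta f_*,
\end{equation}
where
\begin{align*}
m_{1,j}&=\tfrac\ii2(1+\ii f_{1,j})-\tfrac12(1+u_{1,j})\lambda_{1,j+1},& m'_{1,j}&=0,\\
m_{2,j}&=\tfrac32(1+u_{2,j})\lambda_{2,j+1},& m'_{2,j}&=\tfrac32(1+\Re u_{2,j}).
\end{align*}
\end{step}

\begin{step}[Store functions as inner products]\label{st:signals}
A \emph{signal} is a function $m=\ip ab$, where $a$ and $b$ are nodes whose norms do not depend on $w$. A new root gives the signal $1$. We obtain further signals by two operations.
\begin{itemize}
\item (multiplication) Let $m=\ip ab$ be a signal, $v\in\{u_\nu,\bar u_\nu\}$ and $\alpha,\beta\in\C$. Append a root $e'$ and the node
\[
a'=(\alpha+\beta v)a+(\alpha-\beta v)\|a\|e'+e.
\]
Since $|v|=1$, the norm of $a'$ is constant, and $\ip{a'}b=(\alpha+\beta v)m$. The cost of the two nodes is $2+2|\beta|^2\|a\|^2|\Delta u_\nu|^2$.
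\item (addition) Let $\ip{a_1}{b_1}$ and $\ip{a_2}{b_2}$ be signals built from disjoint sets of nodes. Then the nodes $a_1+a_2+e$ and $b_1+b_2+e$ have constant norm and constant cost. Their inner product is the sum of the two signals.
\end{itemize}
A Laurent polynomial of bounded degree in $u_\nu$ is a product of $O(1)$ factors $\alpha+\beta v$. So $O(1)$ operations suffice to multiply a signal by it, or to build it from a new root and add it to a signal.

For $\nu\ne*$ we shall use the three pairs
\begin{equation}\label{eq:pairs}
(v,m)=(u_\nu,m_\nu),\quad(f_\nu,m'_\nu),\quad(u_\nu,\ii(1+\bar u_\nu)).
\end{equation}
Put $T\phi=(\phi(w)-\phi(0)-\phi'(0)w)/w^2$. We create the following signals.
\begin{enumerate}
\item[(a)] $1$, $u_\nu$ and $u_\nu^2$, for every level $\nu$.
\item[(b)] $m$ and $vf_\nu m$, for every pair in \eqref{eq:pairs}.
\item[(c)] $\mu$ and $u_*(u_*-1)\mu$, for $\mu=-\ii\lambda_*$ and for $\mu=2\ii\bar u_*$.
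\item[(d)] $Tu_\nu$ and $T(u_\nu^2)$, for every level $\nu$.
\item[(e)] $\Lambda=f_{2,0}\prod_{j<h}(1+\Re u_{1,j})=f_{1,h}/(1-w^2)$.
\end{enumerate}
This takes $O(h)$ operations, and each $u_\nu$ is used in $O(1)$ of them. For (a) and (e) this is clear. For (b) and (c), we first build the functions $\lambda_{\sigma,j}$ by \eqref{eq:lambda}, using disjoint sets of nodes for $\sigma=1$ and $\sigma=2$. Each required signal then takes $O(1)$ more operations.

For (d) we have $Tu_*=-(1+u_*)$ and $T(u_*^2)=-(1+u_*)(3+u_*)$. For $\nu\ne*$ we first build $Q_\nu=(f_\nu-1)/w^2$ by the recursion
\[
Q_{1,0}=2Q_{2,0}=-(1+\Re u_*),\qquad Q_{\sigma,j+1}=\tfrac12(1+\Re u_{\sigma,j}-\Im u_{\sigma,j})Q_{\sigma,j}.
\]
Here $u_\nu=\ii+O(w^2)$, and \eqref{eq:du} with $t=0$ gives
\[
Tu_\nu=\tfrac\ii2(1+\ii)(1+u_\nu)Q_\nu,\qquad T(u_\nu^2)=(u_\nu+\ii)Tu_\nu.
\]

After this step, the total cost is congruent to \eqref{eq:debt} plus $\sum_\nu c_\nu|\Delta u_\nu|^2$ for some constants $c_\nu\ge0$.
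\end{step}

\begin{step}[Cancel the cost]\label{st:cancel}
We treat the levels one at a time, each before its parent. Let $\nu\ne*$, let $(v,m)$ be a pair in \eqref{eq:pairs} with $m=\ip ab$, and let $\theta\in\R$. The node
\begin{equation}\label{eq:test}
va+\theta f_\nu b+e
\end{equation}
has cost
\begin{equation}\label{eq:testcost}
1+\|a\|^2|\Delta v|^2+\theta^2\|b\|^2(\Delta f_\nu)^2+2\theta\Re(m\Delta v)\Delta f_\nu.
\end{equation}
We append this node for the first two pairs with $\theta=-1/2$. This cancels the $\nu$-th summand of \eqref{eq:debt}. What remains at level $\nu$ is $c|\Delta u_\nu|^2+c'(\Delta f_\nu)^2$ with constants $c,c'\ge0$.

For the third pair, the last term of \eqref{eq:testcost} equals $-2\theta|\Delta u_\nu|^2$ by \eqref{eq:du2}. We append its node with $2\theta=c+\|a\|^2$. Now only $c''(\Delta f_\nu)^2$ remains, with a constant $c''\ge0$. Finally we append a root $e'$ and the node
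\begin{equation}\label{eq:complete}
\sqrt{c''}\,\Im(\alpha_\nu u_{\pi(\nu)})\,e'+e.
\end{equation}
Up to a constant, their cost completes the remaining term to $c''|\alpha_\nu|^2|\Delta u_{\pi(\nu)}|^2$. We pass this term on to the parent.

At the level $*$ we proceed as follows. For each of the two signals $\mu=\ip ab$ in (c), we first append the node
\[
\hat b=\frac{b}{1+\ii w}+\frac{e}{\sqrt{1+w^2}}.
\]
Its cost is $(1+t^2+\|b\|^2(w-t)^2)/(1+w^2)\equiv0$. Moreover
\[
\|\hat b\|^2=\frac{\|b\|^2+1}{1+w^2},\qquad \ip a{\hat b}=\frac{\mu}{1-\ii w}.
\]
We then append $u_*a+\theta w\hat b+e$, whose cost is congruent to
\[
\|a\|^2|\Delta u_*|^2+2\theta\Re\Bigl(\frac\mu{1-\ii w}\Delta u_*\Bigr)\Delta f_*.
\]
For $\mu=-\ii\lambda_*$ we take $\theta=-1/2$, which cancels the last term of \eqref{eq:debt}. For $\mu=2\ii\bar u_*$ we have $\mu/(1-\ii w)=\ii(1+\bar u_*)$. By \eqref{eq:du2}, we can choose $\theta$ so as to cancel all multiples of $|\Delta u_*|^2$.

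The network is now complete. It has $N=O(h)$ nodes, and its Gram matrix $g$ satisfies
\begin{equation}\label{eq:zero}
\Tr\bigl(g(w)g(t)^{-1}\bigr)\equiv0.
\end{equation}
\end{step}

\begin{step}[Read off an equation for $g$]\label{st:read}
The rest of the construction uses only the following properties.

\begin{prop}\label{prop:g}
The matrix function $g$ has these properties.
\begin{enumerate}
\item There are constant Hermitian matrices $K_0,A,F_0$ and $O(h)$ pairs $(K_\alpha,S_\alpha)$ of sparse matrices such that, for all real $w$,
\[
g^{-1}=K_0-wA-w^2F_0+w^2\sum_\alpha\Tr(S_\alpha g)K_\alpha,\qquad\Tr(K_\alpha g)=0.
\]
\item There is a sparse $S_0$ with $\Tr(S_0g)=\Lambda=(1-w^2)^{-1}+O(w^M)$.
\item For each $k$ there is a sparse $D_k\ge E_{kk}$ such that $\Tr(D_kg)$ is constant. Here $E_{kk}$ is the diagonal matrix unit.
\item $\det g=(1-w^2)\bigl(1+\delta w^M+O(w^{M+2})\bigr)$, where $\delta=2-6\cdot2^{-M/2}\ne0$.
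\end{enumerate}
\end{prop}

\begin{proof}
Call a function \emph{readable} if it is the real part of a linear combination of $O(1)$ signals. A readable function equals $\Tr(Sg)$ for a sparse $S$ supported on nodes of constant norm.

(1) Each summand of $g^{-1}$ in \eqref{eq:inverse} has at most nine nonzero entries. Up to complex conjugation, they are linear combinations of the following functions:
\begin{itemize}
\item $\psi_\nu^{\pm1}$ for the nodes of Step \ref{st:det};
\item $1$ and $u_\nu$ for roots and the nodes of Step \ref{st:signals};
\item $1,u_\nu,f_\nu,u_\nu f_\nu,f_\nu^2$ for the nodes \eqref{eq:test} and their two analogues at the level $*$;
\item $1,u_{\pi(\nu)},u_{\pi(\nu)}^2$ and their conjugates for the nodes \eqref{eq:complete};
\item $1,w,w^2$ for the nodes $\hat b$.
\end{itemize}
By \eqref{eq:uf}, all of them lie in $\mathcal U$. Each $u_\nu$ occurs in $O(1)$ summands.

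Let $\phi_\alpha$ run through the real and imaginary parts of all $u_\nu$ and $u_\nu^2$. Then $g^{-1}$ is the sum of a matrix polynomial of degree at most two and of $\sum\phi_\alpha K_\alpha$, where each $K_\alpha$ is sparse. By (d), we have $T\phi_\alpha=\Tr(S_\alpha g)$ with $S_\alpha$ sparse. This gives the formula for $g^{-1}$. By \eqref{eq:zero}, the function $\sum\phi_\alpha(t)\Tr(K_\alpha g(w))$ is a polynomial in $t$. The linear independence in Step \ref{st:newton} now gives $\Tr(K_\alpha g)=0$.

(2) This follows from (e) and \eqref{eq:closed}.

(3) We claim that every $g_{kk}=\|\gamma_k\|^2$ is readable. For the node \eqref{eq:test} it equals
\[
1+\|a\|^2|v|^2+\theta^2\|b\|^2f_\nu^2+2\theta\Re(vf_\nu m),
\]
which is readable by (a) and (b). For the node $u_*a+\theta w\hat b+e$ it equals
\[
1+\|a\|^2+\tfrac12\theta^2(\|b\|^2+1)(1-\Re u_*)+\theta\Im\bigl(u_*(u_*-1)\mu\bigr),
\]
which is readable by (a) and (c). For every other node it is a real Laurent polynomial of degree at most two in a single $u_\nu$, so (a) applies. Now write $g_{kk}=\Tr(Sg)$, where $S$ is sparse and its support $J$ consists of nodes of constant norm. Then $D_k=E_{kk}-S+\|S\|\sum_{j\in J}E_{jj}$ has the required properties.

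(4) Only the nodes of Step \ref{st:det} and the two nodes $\hat b$ have $d_k\ne1$. Hence
\[
\det g=\frac{f_{1,0}}{f_{1,h}}\Bigl(\frac{f_{2,h}}{f_{2,0}}\Bigr)^3\frac1{(1+w^2)^2}=(1-w^2)\frac{f_{2,h}^3}{f_{1,h}},
\]
and the claim follows from \eqref{eq:closed}.
\end{proof}
\end{step}

\begin{step}[Make the equation completely positive]\label{st:cp}
For Hermitian matrices $U$ and $V$, define the linear map
\[
(U\diamond V)(Y)=\Tr(VY)U+\Tr(UY)V.
\]
If $U,V\ge0$, this is a sum of $2\rank U\rank V$ maps $Y\mapsto HYH$ with $H$ Hermitian. By bilinearity it suffices to check this for $U=xx^*$ and $V=x'x'^*$. In that case put $P=xx'^*$. Then $(U\diamond V)(Y)=PYP^*+P^*YP$, and we take the two matrices $(P+P^*)/\sqrt2$ and $\ii(P-P^*)/\sqrt2$.

For Hermitian $U$, put $\hat U=\|U\|\sum D_k$, the sum running over the support of $U$. Then $\hat U\ge\pm U$, the trace $\Tr(\hat Ug)$ is constant, and $\hat U$ is sparse if $U$ is. Let $D>0$ be the multiple of $\sum_{k\le N}D_k$ for which
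\begin{equation}\label{eq:D}
\Tr(Dg)=1.
\end{equation}
Let $(U,V)$ run through the pairs $(K_\alpha,S_\alpha)$ and the pair $(D,S_0)$, and define
\[
\eta_0=\sum\bigl(\hat U\diamond\hat V-U\diamond V\bigr)
=\frac12\sum\Bigl((\hat U+U)\diamond(\hat V-V)+(\hat U-U)\diamond(\hat V+V)\Bigr).
\]
All matrices in the last sum are positive semidefinite. They have rank $O(1)$, except for $\hat D\pm D$, which have rank at most $N$. Therefore
\[
\eta_0(Y)=\sum_{j=1}^rH_jYH_j,\qquad H_j=H_j^*,\quad r=O(h).
\]

The matrix $F_1=\sum(\hat U\diamond\hat V)(g)-S_0$ is constant, and $\Tr(F_1g)=\mathrm{const}-\Lambda$. By Proposition \ref{prop:g} and \eqref{eq:D},
\[
\eta_0(g)=F_1-\Lambda D-\sum_\alpha\Tr(S_\alpha g)K_\alpha.
\]
With $F=F_0-F_1$ we obtain
\begin{equation}\label{eq:geq}
g^{-1}=K_0-wA-w^2\bigl(F+\Lambda D+\eta_0(g)\bigr).
\end{equation}

We need one trace identity. By Proposition \ref{prop:g}(1),
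\[
\Tr\bigl(g(w)g(t)^{-1}\bigr)=\Tr(K_0g)-t\Tr(Ag)-t^2\Tr(F_0g).
\]
At $t=w$ the left side equals $N$, and its derivative in $t$ equals $-(\log\det g)'$. Eliminating $\Tr(Ag)$ from these two relations gives
\[
\frac{\Tr(K_0g)-N}w+w\Tr(F_0g)=(\log\det g)'.
\]
Consequently
\begin{equation}\label{eq:trace}
\frac{\Tr(K_0g)-N}w+w\Tr(Fg)=(\log\det g)'+w\Lambda+\mathrm{const}\cdot w.
\end{equation}

The matrix $K_0=g(0)^{-1}$ is positive definite. We replace $g$ by $K_0^{1/2}gK_0^{1/2}$, and we multiply each of $A,F,D,H_j$ by $K_0^{-1/2}$ on both sides. Then \eqref{eq:D}, \eqref{eq:geq} and \eqref{eq:trace} hold with $K_0=I$, and $(\log\det g)'$ is unchanged.
\end{step}

\begin{step}[Write down the polynomial]\label{st:poly}
Choose $\varepsilon>0$ with $\varepsilon^2D\le I$, and put
\[
W=-\varepsilon D+\ii(D-\varepsilon^2D^2)^{1/2}.
\]
Then $W^*W=D$ and $W+W^*=-2\varepsilon D$. Since $D>0$, we can choose $L\in\R$ so large that
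\[
F+2\varepsilon(L-2\varepsilon)D=\Gamma^2
\]
for a Hermitian matrix $\Gamma$. We use the variables $Z,Y_1,\dots,Y_r$ and two columns $X,X'$ of $N$ variables each. Define
\[
p=LZ+Z\,X^{\mathsf T}WX+X^{\mathsf T}W^*X\,Z+X^{\mathsf T}\Bigl(A+\sum_{j=1}^rH_jY_j\Bigr)X+X^{\mathsf T}\Gamma X'+X'^{\mathsf T}\Gamma X.
\]
This is a self-adjoint polynomial of degree three in $1+2N+r=O(h)$ variables.

We look for the solution of \eqref{eq:system} for this $p$ in the following form. The vector has only one nonzero coordinate $\zeta$, the one belonging to $Z$. The matrix, with the variables in the order $Z,X,X',Y$, is
\[
g_0\oplus\begin{pmatrix}\tilde g&w\tilde g\Gamma\\ w\Gamma\tilde g&I+w^2\Gamma\tilde g\Gamma\end{pmatrix}\oplus I
=g_0\oplus\begin{pmatrix}\tilde g^{-1}+w^2\Gamma^2&-w\Gamma\\-w\Gamma&I\end{pmatrix}^{-1}\oplus I.
\]
Every nonlinear monomial of $p$ has at least two letters other than $Z$. For $k\ne Z$, the matrix $B_k$ has nonzero entries only in the blocks $(X,Z)$, $(X,Y)$ and their transposes. So the equations for the coordinates other than $\zeta$ are satisfied. The matrix $B_Z$ equals $-2\varepsilon D$ in the block $(X,X)$ and is zero elsewhere.

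The middle letters $Y_j$ contribute $\eta_0(\tilde g)$ to the block $(X,X)$ of $\eta$. The middle letters $X_j$ contribute $g_0W^*W$ to that block and $\Tr(W^*W\tilde g)$ to the entry $(Z,Z)$. There are no other contributions. Thus \eqref{eq:system} reduces to
\begin{gather*}
\zeta=w\bigl(L-2\varepsilon\Tr(D\tilde g)\bigr),\qquad g_0^{-1}=1-w^2\Tr(D\tilde g),\\
\tilde g^{-1}=I-wA+2\varepsilon w\zeta D-w^2\bigl(\Gamma^2+g_0D+\eta_0(\tilde g)\bigr),
\end{gather*}
and \eqref{eq:R} becomes
\[
R(w)=L\zeta+\frac{g_0-1+\Tr\tilde g-N}w+w\Tr(\Gamma^2\tilde g).
\]

Now substitute $\zeta=(L-2\varepsilon)w$, $g_0=(1-w^2)^{-1}$ and $\tilde g=g$. By \eqref{eq:D}, the first two equations hold exactly. By \eqref{eq:geq}, the third holds up to $w^2(g_0-\Lambda)D=O(w^{M+2})$. The reduced system is again a $w$-adic contraction, so it has a solution, which differs from these values by $O(w^{M+2})$. Using \eqref{eq:D} and \eqref{eq:trace}, we obtain
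\[
R(w)=\mathrm{const}\cdot w+\frac w{1-w^2}+w\Lambda+(\log\det g)'+O(w^{M+1}).
\]
By parts (2) and (4) of Proposition \ref{prop:g},
\[
w\Lambda=\frac w{1-w^2}+O(w^{M+1}),\qquad(\log\det g)'=-\frac{2w}{1-w^2}+M\delta w^{M-1}+O(w^{M+1}).
\]
Therefore
\[
R(w)=\mathrm{const}\cdot w+M\delta w^{M-1}+O(w^{M+1}).
\]
\end{step}

The free cumulants of $p(s)$ of orders $3,\dots,M-1$ thus vanish, while $\kappa_M=M\delta\ne0$. Hence $M(p)=2^{h+1}$, and Theorem \ref{thm:lower} is proved. \qed

\section{Upper Bound}\label{sec:upper}

\noindent Let $p$ now be an arbitrary self-adjoint polynomial of degree two or three in $n$ variables, and let $(y,g)$ be the solution of \eqref{eq:system}. That system says that $(y,g)$ is a critical point of
\begin{multline*}
\Phi=wp(y)-\tfrac12|y|^2+\log\det g-\Tr(g-I)\\
+w\Tr\bigl((A+B(y))g\bigr)+\tfrac12w^2\Tr(g\eta(g)),
\end{multline*}
where $|y|^2=\sum y_k^2$. Along the solution we therefore have $d\Phi/dw=\partial\Phi/\partial w$, and this equals $R$ by \eqref{eq:system} and \eqref{eq:R}. Computing $w\,\partial\Phi/\partial w-\Phi$, we find
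\begin{equation}\label{eq:energy}
\sum_{k\ge2}\frac{k-1}k\kappa_kw^k=\tfrac12|y|^2+\Tr(g-I)-\log\det g+\tfrac12w^2\Tr(g\eta(g)).
\end{equation}

\begin{prop}\label{prop:rigid}
If $\deg p=3$, then $p(s)$ is not semicircular.
\end{prop}

\begin{proof}
Suppose that $\kappa_k=0$ for all $k\ge3$. We continue the solution to $w=+\infty$ and find a contradiction there.

The implicit function theorem applies to \eqref{eq:system} at $(w,y,g)=(0,0,I)$. So the $y_k$ and the real and imaginary parts of the $g_{ij}$ are real algebraic functions of $w$. Together with $w$ they generate the function field of a smooth projective real curve. The power series solution determines a real point $o$ of this curve, at which $w$ is a local parameter.

By \eqref{eq:energy}, $\log\det g$ belongs to the function field. Hence the differential $d(\det g)/\det g$ has no nonzero residue, and $\det g$ has neither zeros nor poles. Thus $\det g=1$, and on the whole curve
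\begin{equation}\label{eq:energy2}
\kappa_2w^2=|y|^2+2\Tr(g-I)+w^2\Tr(g\eta(g)).
\end{equation}
At real points where $g>0$, all three terms on the right are nonnegative. For the second term this follows from $\det g=1$.

The real points of the curve form finitely many circles. Let $J$ be the maximal open arc starting at $o$ on which $0<w<\infty$. Consider the set of points of $J$ at which $y$ and $g$ are finite and $g>0$. It is nonempty and open. By \eqref{eq:energy2} and $\det g=1$ it is also closed in $J$, so it is all of $J$.

At the other end of $J$, the function $w$ tends to $0$ or to $+\infty$. In the first case \eqref{eq:energy2} and $\det g=1$ force $(y,g)\to(0,I)$. By local uniqueness of the solution, two disjoint subarcs of $J$ then have the same image under $(w,y,g)$. This is impossible, since that map is birational onto its image. So there is a sequence of real solutions with $w\to+\infty$, $g>0$ and $\det g=1$. In the rest of this proof, $O(\cdot)$ and $o(\cdot)$ refer to this sequence. By \eqref{eq:energy2} we have $g=O(w^2)$, and we may assume that $y/w$ converges to some $\hat y\in\R^n$.

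Put $\Sigma=\sum A_j^2$, which is nonzero because $\deg p=3$. Let $V$ be its range and let $g_V$ be the compression of $g$ to $V$. Since $g^{-1}>0$, \eqref{eq:system} gives
\begin{equation}\label{eq:etabound}
\eta(g)\le-B(\hat y)+o(1).
\end{equation}
So $\Tr(\Sigma g)=\Tr\eta(g)$ is bounded, and hence $g_V$ is bounded.

The compressions of $\eta(g)$ and of all $B_k$ to $V^\perp=\bigcap\ker A_j$ vanish. Hence the compression of $g^{-1}$ to $V^\perp$ is $I-wA'$, where $A'$ is the compression of $A$. It is positive for arbitrarily large $w$, so $A'\le0$. The Schur complement formula gives
\[
\det g_V=\det g\cdot\det(I-wA')\ge1.
\]
As $g_V$ is bounded, it follows that $g_V\ge cI$ for some $c>0$. Thus $\eta(g)\ge c\Sigma$, and \eqref{eq:etabound} yields
\begin{equation}\label{eq:final}
c\Sigma\le-B(\hat y).
\end{equation}

Since $g>0$, $g_V=O(1)$ and $g=O(w^2)$, the block of $g$ between $V$ and $V^\perp$ is $O(w)$. So $\Tr(B_kg)=O(w)$. Let $p_3$ be the cubic part of $p$. Dividing the first equation of \eqref{eq:system} by $w^3$ gives $\nabla p_3(\hat y)=0$ in the limit. By Euler's identity,
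\[
\hat y^{\mathsf T}B(\hat y)\hat y=2p_3(\hat y)=0.
\]
Now \eqref{eq:final} shows that $A_j\hat y=0$ for all $j$. But then $B(\hat y)_{ij}=(\hat y^{\mathsf T}A_i)_j+(A_j\hat y)_i=0$, and \eqref{eq:final} gives $\Sigma=0$. This is a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Let $\deg p=2$. Put $a=(a_1,\dots,a_n)^{\mathsf T}$ and $A_{\R}=(\Re a_{ij})$. Then $y=w(I-2wA_{\R})^{-1}a$ and $g=(I-wA)^{-1}$. Comparing the coefficients of $w^4$ in \eqref{eq:energy} gives
\[
\kappa_4=8|A_{\R}a|^2+\Tr A^4>0.
\]

Let $\deg p=3$. Then $M(p)<\infty$ by Proposition \ref{prop:rigid}. In the $n^2+n+1$ unknowns $w$, $y$ and $G=wg$, the system \eqref{eq:system} consists of $n^2+n$ equations of degree at most three:
\[
y_k=w\nabla_kp(y)+\Tr(B_kG),\qquad G=wI+w\bigl(A+B(y)+\eta(G)\bigr)G.
\]
Their Jacobian with respect to $(y,G)$ is invertible at the origin. So they define a smooth curve there, with local parameter $w$. By \eqref{eq:R}, the polynomial
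\[
w^2\bigl(p(y)-\kappa_1-\kappa_2w\bigr)+\Tr G-nw,
\]
which has degree at most five, vanishes on this curve to order exactly $M(p)+1$. If we add it to the system, the origin becomes an isolated zero of multiplicity $M(p)+1$. By B\'ezout's inequality \cite[Section 12.3]{Ful}, an isolated common zero of $q$ polynomials in $q$ variables has multiplicity at most the product of their degrees. Hence $M(p)+1\le5\cdot3^{n^2+n}$.
\end{proof}

\end{document}
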